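# Sharp bounds on the risk added by a correct constraint in least-squares regression over polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal mean is estimated by unpenalized least squares over a cone in $\mathbb R^n$ defined by $m\ge n$ inequalities of rank $n$. Imposing a further convex constraint that the mean satisfies can increase the risk. The largest possible factor is shown to be of exact order
$$\log(en)+\sqrt{q\log(en/q)},\qquad q=\min(m-n+1,\,n).$$
It is thus logarithmic when $m=n$, and grows to order $\sqrt n$ as the constraints outnumber the dimensions. One added inequality attains this order. In weighted isotonic regression on a partial order, one correct order relation can multiply the risk by a constant times $\sqrt n$. Up to the same factor, least squares is locally minimax at every point of every such cone.

For monotone and convex regression with equal weights and equally spaced design points, both factors are replaced by absolute constants, and the order of the risk is found explicitly at every mean in the cone.

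**Keywords:** Cone; Degrees of freedom; Least squares; Local minimax; Risk reversal; Shape-restricted regression

## 1. Introduction

Inequality constraints are imposed in regression because correct information is expected to improve the fit. Consider the model
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \mu\in\Omega=\{\theta:A\theta\ge0\},\tag{1}$$
where $A$ is an $m\times n$ matrix and $\Omega\ne\{0\}$. Independent normal errors with unequal variances reduce to (1) by rescaling, provided the fit and the loss both use inverse-variance weights. For a closed convex set $C$ containing $\mu$, the least-squares estimator is the projection $\Pi(y|C)$, and its risk is
$$R(C)=E\|\Pi(y|C)-\mu\|^2 .$$

Fraser and Massam (1989) computed $\Pi(y|\Omega)$ when $A$ has full row rank. Meyer (1999) removed this restriction and described how the geometry changes when $m>n$. The present paper shows that the *excess*
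$$k=m-\operatorname{rank}A$$
also governs the statistical behavior of the projection.

**Example 1 (Shape restrictions).** Monotone and convex regression have $k=0$ for every design. The positive increasing convex–concave cone and the bell-shaped cone of Meyer (1999) have $k=1$ and $k=2$.

**Example 2 (Partial orders).** For isotonic regression on a partial order, $k$ is the number of independent cycles in the undirected Hasse diagram. It is zero for trees and of order $n$ for a square grid.

Suppose that $\mu\in C\subseteq\Omega$. If $\Omega=\mathbb R^n$, then $R(C)\le R(\Omega)$. Al-Ghattas (2026) gave a two-dimensional example in which the smaller of two nested convex sets has the larger risk. The first theorem determines how large such a reversal can be when the larger set is a polyhedral cone. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Theorem 1.** *For $m\ge n$, let $\Gamma(m,n)$ be the supremum of $R(C)/R(\Omega)$ over all models (1) with $\operatorname{rank}A=n$ and all closed convex $C$ with $\mu\in C\subseteq\Omega$. With $q=\min(m-n+1,n)$,*
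$$\Gamma(m,n)\asymp g(m,n):=\log(en)+\sqrt{q\log(en/q)}.$$
*The lower bound holds even when $C$ is obtained by adding one row to $A$. A ratio of order $\sqrt n$ occurs when one correct order relation is added to a suitable weighted isotonic regression on $n$ points.*

The second theorem compares least squares with all estimators. Define the local minimax risk
$$R^*=\inf_T\ \sup\{E_\nu\|T(y)-\nu\|^2:\ \nu\in\Omega,\ \|\nu-\mu\|^2\le R(\Omega)\}.$$
Since $y\mapsto y-\Pi(y|\Omega)$ is nonexpansive, the risk of least squares is at most $4R(\Omega)$ throughout this neighborhood of $\mu$. Suppose that $\Omega$ is generated by $M$ vectors, and put
$$L=\log\Big(e+\frac m{k+1}\Big),\qquad \Lambda=\min\Big\{L+\sqrt{(k+1)L},\ \ 2\log(e+M),\ \ \sqrt n\Big\}.$$

**Theorem 2.** *In every model (1), and for every closed convex $C$ with $\mu\in C\subseteq\Omega$,*
$$R(C)\lesssim\Lambda\,R(\Omega)\qquad\text{and}\qquad R(\Omega)\lesssim\Lambda\,R^*.$$
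*If $\operatorname{rank}A=n$, then $\Lambda\lesssim g(m,n)$. For all $m\ge n$, there are models of rank $n$ with $R(\Omega)\gtrsim\sqrt{q\log(en/q)}\,R^*$.*

In particular, $\Lambda\lesssim\log(en)$ for all the cones of Example 1 and for tree orders, whatever the design, the weights and the mean. Theorem 3 in Section 5 removes this logarithm for monotone and convex regression with equal weights and equal spacing.

Meyer and Woodroofe (2000) bounded the risk by the expected dimension of the face that contains the fit. Theorem 2 rests on a converse to their bound. Chatterjee (2014) showed that least squares over a convex set can be far from minimax, and Lee (1988) found large biases under tree orders. The constructions below use a similar bias.

For convex hulls of few points, Zhang (2013) attained the global minimax risk within logarithmic factors using a different estimator. Local minimax results under conditions on the mean are given by Chatterjee et al. (2015) for monotone regression and by Guntuboyina and Sen (2015) for convex regression. Theorem 2 applies at every mean in every polyhedral cone.

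Three questions are not settled here. The sharp order of $R(\Omega)/R^*$ is obtained only when $q\gtrsim\log n$. The logarithm is not removed for the convex–concave and bell-shaped cones. Fits with a roughness penalty are not treated.

Section 2 relates the variance of the projection to the faces of the cone, and Section 3 derives the upper bounds. Cones attaining them are constructed in Section 4. Monotone and convex regression are treated in Section 5.

## 2. The faces of the constraint cone

Write $\hat\theta=\Pi(y|\Omega)$, $\bar\theta=E\hat\theta$, $u=\hat\theta-\mu$ and $R=R(\Omega)$. Let $\hat F$ be the face of $\Omega$ whose relative interior contains $\hat\theta$, and put
$$V=E\|\hat\theta-\bar\theta\|^2,\qquad D=E\dim\hat F .$$
The projection is Lipschitz, and its derivative is almost everywhere the orthogonal projection onto the span of $\hat F$. As in Meyer and Woodroofe (2000), Stein's identity gives
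$$D=E\langle\varepsilon,\hat\theta\rangle=E\langle\varepsilon,u\rangle=E\langle\varepsilon,\hat\theta-\bar\theta\rangle .\tag{2}$$
Recall also that
$$\langle y-\Pi(y|C),\,\theta-\Pi(y|C)\rangle\le0\qquad\text{for all }\theta\in C.\tag{3}$$

**Proposition 1.** *In model (1), $V\le R\le D$ and $R\ge1/2$. If $C$ is closed and convex and $\mu\in C\subseteq\Omega$, then $R(C)\le\frac43D$.*

**Proof.** Clearly $V\le R$. Taking $\theta=\mu$ in (3) gives $\|u\|^2\le\langle\varepsilon,u\rangle$, so $R\le D$. If $\delta\in\Omega$ is a unit vector, taking $\theta=\hat\theta+\delta$ gives $\langle u,\delta\rangle\ge\langle\varepsilon,\delta\rangle$. Hence $R\ge E\langle\varepsilon,\delta\rangle_+^2=1/2$.

Let $v=\Pi(y|C)-\mu$. Applying (3) to $C$ gives $\|v\|^2\le\langle\varepsilon,v\rangle$, and applying it to $\Omega$ gives $\langle\varepsilon-u,v-u\rangle\le0$. Therefore
$$\|v\|^2\le\langle\varepsilon,u\rangle+\langle u,v\rangle-\|u\|^2\le\langle\varepsilon,u\rangle+\tfrac14\|v\|^2 .$$
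Take expectations and use (2). □

The converse comes from combining (2) with the weighted union bound used in model selection (Birgé and Massart, 2001).

**Proposition 2.** *With $K=D+k+1$,*
$$D^2\le10\,VK\log(e+m/K).$$
*The same inequality holds with $(m,k)$ replaced by $(M,0)$. Consequently*
$$D\le20\,\Lambda\max(V,1).\tag{4}$$

**Proof.** A face $F$ of dimension $d_F$ is determined by the set $I_F$ of inequalities that are strict on its relative interior. The remaining rows of $A$ have rank $n-d_F$, so
$$|I_F|\le m-n+d_F\le k+d_F.$$
Let $Z_F$ be the squared length of the projection of $\varepsilon$ onto the span of $F\cup\{\bar\theta\}$. It is chi-squared with at most $d_F+1$ degrees of freedom, so $Ee^{Z_F/4}\le2^{(d_F+1)/2}$. By (2) and the Cauchy–Schwarz inequality,
$$D^2\le V\,EZ_{\hat F}.$$

Put $\ell=\log(e+m/K)$. By Jensen's inequality,
$$
\begin{aligned}
E\Big[\tfrac14Z_{\hat F}-\tfrac{\log2}2(d_{\hat F}+1)-\ell|I_{\hat F}|\Big]
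&\le\log\sum_F2^{-(d_F+1)/2}e^{-\ell|I_F|}\,Ee^{Z_F/4}\\
&\le m\log(1+e^{-\ell})\le K.
\end{aligned}
$$
Thus $EZ_{\hat F}\le(2\log2+4\ell+4)K\le10K\ell$, which proves the first inequality.

For the second, let $I_F$ index $d_F$ generators that lie in $F$ and form a basis of its span. These determine $F$, and the same argument applies.

Considering separately $D\ge k+1$ and $D<k+1$ gives
$$D\le20VL+\sqrt{20V(k+1)L},$$
and likewise with $(M,0)$ in place of $(m,k)$. Finally, (2) gives $D\le\sqrt{nV}$. These three bounds imply (4). □

## 3. Projections onto smaller sets and local minimax risk

Kur et al. (2023) showed that the variance of least squares over a convex set is at most of the order of the minimax risk. The following local form uses their concentration idea.

**Proposition 3.** *In model (1), $R^*\gtrsim\max(V,1)$.*

**Proof.** Let $\delta\in\Omega$ be a unit vector. Since $R\ge1/2$, both $\mu$ and $\mu+\delta/\sqrt2$ lie in the neighborhood defining $R^*$. The two-point testing bound gives $R^*\gtrsim1$. It remains to treat $V\ge90$.

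For fixed $z$, the function $f=\|\hat\theta-z\|$ is 1-Lipschitz in $\varepsilon$ and satisfies $Ef^2\ge V$. The Gaussian Poincaré inequality gives $Ef\ge\sqrt{V-1}$. Gaussian concentration then gives
$$P\big(\|\hat\theta-z\|\le\sqrt V/2\big)\le e^{-V/16}.$$

Let $\nu$ have the distribution of $\mu+u/8$, which lies in $\Omega$. Observe $\nu$ with independent standard normal noise. Every ball of radius $a=\sqrt V/16$ has prior probability at most $p=e^{-V/16}$. The mutual information $I$ between $\nu$ and the observation is at most $\frac12E\|\nu-E\nu\|^2=V/128$.

Fano's inequality for general priors (see Chen et al., 2016) states that every estimator $T$ satisfies
$$P(\|T-\nu\|\le a)\le\frac{I+\log2}{\log(1/p)}.$$
Here the right side is at most $1/4$. Also $P(\|\nu-\mu\|^2>R)\le1/64$ by Markov's inequality. Hence, with probability at least $1/2$, $\nu$ lies in the neighborhood and $\|T-\nu\|>a$. It follows that $R^*\ge V/512$. □

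**Proof of the upper bounds in Theorems 1 and 2.** By Proposition 1 and (4), both $R(C)$ and $R$ are at most a constant times $\Lambda\max(V,1)$. Proposition 1 gives $\max(V,1)\le2R$, and Proposition 3 gives $\max(V,1)\lesssim R^*$. This proves the two inequalities of Theorem 2.

Now suppose that $\operatorname{rank}A=n$. If $k+1\le n$, then $q=k+1$ and $m\le2n$, so $L\le2\log(en/q)$. Otherwise $q=n$ and $g(m,n)\ge\sqrt n$. In both cases $\Lambda\lesssim g(m,n)$. □

## 4. Cones attaining the bound

The construction confines many coordinates to a small set. They contribute little risk, although they absorb a substantial amount of noise. The added constraint lets them absorb this noise only if another coordinate moves far from its mean.

Let $p=n-3$. Write points of $\mathbb R^n$ as $(x,t,s,z)$ with $x\in\mathbb R^p$. Divide the coordinates of $x$ into $b$ nonempty blocks, and let $B(x)$ be the largest block sum. For positive $\rho$, $\beta$ and $\eta$, define
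$$
\begin{aligned}
\Omega_\eta&=\{x\ge0,\ \ t\ge0,\ \ \eta B(x)\le s\le\eta^2z\},\\
C_\eta&=\Omega_\eta\cap\{s\le\eta\beta t\},\\
\mu_\eta&=(0,0,0,\rho/\eta).
\end{aligned}
$$
The cone $\Omega_\eta$ is given by $n+b-1$ inequalities of rank $n$, and $\mu_\eta\in C_\eta$. Rows may be repeated to obtain any larger $m$.

Let $X=\{x\ge0:B(x)\le\rho\}$, and let $\varepsilon_x$ and $\varepsilon_t$ be the corresponding parts of the noise. Put
$$r_X=E\|\Pi(\varepsilon_x|X)\|^2,\qquad W=\max_{x\in X}\langle\varepsilon_x,x\rangle,\qquad w=EW .$$
Every $x\in X$ satisfies $\|x\|^2\le b\rho^2$.

**Proposition 4.** *Suppose that $w\ge\max(1,2b\rho^2)$, and take $\beta=\rho/\sqrt w$. At the mean $\mu_\eta$,*
$$\lim_{\eta\to0}R(\Omega_\eta)=r_X+\tfrac32,\qquad\lim_{\eta\to0}R(C_\eta)\ge\frac w{40}.$$

**Proof.** The translate $\Omega_\eta-\mu_\eta$ is defined by $x\ge0$, $t\ge0$ and $\eta B(x)\le s\le\eta(\rho+\eta z)$. As $\eta\to0$, this set and $C_\eta-\mu_\eta$ converge to
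$$\Omega_0=X\times[0,\infty)\times\{0\}\times\mathbb R\qquad\text{and}\qquad C_0=\Omega_0\cap\{B(x)\le\beta t\}.$$
Here convergence means that every cluster point of points in the sets lies in the limit, and that every point of the limit can be approximated. For the latter, replace $x$ by $x_\eta=(1-\eta|z|/\rho)x$ and take $s=\eta B(x_\eta)$.

The projections of $\varepsilon$ onto these sets are bounded by $\|\varepsilon\|$, and each of their cluster points is the nearest point of the limiting set. By dominated convergence the risks converge. This gives the first limit.

The components $(\hat x,\hat t)$ of $\Pi(\varepsilon|C_0)$ maximize
$$\langle\varepsilon_x,x\rangle+\varepsilon_tt-\tfrac12\|x\|^2-\tfrac12t^2 .$$
Since $B(\hat x)\le\beta\hat t$, the maximum is at most $\hat t\,(W/\sqrt w+\varepsilon_t)$. On the other hand, take $t=\sqrt w$ and an $x$ attaining $W$. This shows that the expected maximum is at least $(w-b\rho^2)/2\ge w/4$.

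The Poincaré inequality gives $\operatorname{Var}W\le b\rho^2\le w/2$. Hence, by Cauchy–Schwarz,
$$(w/4)^2\le E\hat t^{\,2}\cdot E(W/\sqrt w+\varepsilon_t)^2\le(w+\tfrac32)\,E\hat t^{\,2}.$$
Since $w\ge1$, we obtain $E\hat t^{\,2}\ge w/40$. □

Adding a redundant inequality gives a risk ratio of one. In proving the lower bound of Theorem 1 we may therefore assume that $n$ is large.

### 4.1. The case $m=n$

Take $b=1$ and $\rho=\frac12\sqrt{\log p}$. For large $p$,
$$w=\rho\,E\max_{i\le p}(\varepsilon_i)_+\ge\rho\sqrt{\log p}=2\rho^2 .$$
We show that $r_X\le4$. The projection onto $X$ has coordinates $(\varepsilon_i-\lambda)_+$, where $\lambda\ge0$ is the smallest threshold for which their sum is at most $\rho$.

Choose $\lambda_0$ so that $pE(\varepsilon_1-\lambda_0)_+=2\rho$. For large $p$ we have $\lambda_0\ge\sqrt{\log p}=2\rho$. Integration by parts gives
$$\xi:=pE(\varepsilon_1-\lambda_0)_+^2\le\frac2{\lambda_0}\,pE(\varepsilon_1-\lambda_0)_+\le2 .$$
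By Chebyshev's inequality, the event $\sum_i(\varepsilon_i-\lambda_0)_+\le\rho$ has probability at most $\xi/\rho^2$. On this event the squared length of the projection is at most $\rho^2$. Off it, $\lambda>\lambda_0$, so the squared length is at most $\sum_i(\varepsilon_i-\lambda_0)_+^2$. Thus $r_X\le2\xi\le4$.

Proposition 4 now gives $\Gamma(m,n)\ge\Gamma(n,n)\gtrsim\log(en)$.

### 4.2. The case $m>n$

Take $b=\min(q,p)$ blocks, each of size at least $a=\lfloor p/b\rfloor$, and let $\rho=b^{-1/2}$. This uses at most $m$ inequalities, and is also valid when $m=n$. Now $r_X\le b\rho^2=1$, while
$$w\ge\sqrt b\;E\max_{i\le a}(\varepsilon_i)_+\gtrsim\sqrt{q\log(en/q)}.\tag{5}$$
If $w\ge2$, Proposition 4 gives a risk ratio $\gtrsim w$. If $w<2$, the ratio one suffices. Together with Section 4.1, this proves $\Gamma(m,n)\gtrsim g(m,n)$.

For the last assertion of Theorem 2, use $C_\eta$ itself as the model. The inequality $t\ge0$ is redundant there, so $C_\eta$ also needs at most $m$ inequalities. Consider the estimator $T(y)=(0,y_t,0,y_z)$.

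The neighborhood defining $R^*$ has radius at most $\sqrt n$. As $\eta\to0$, its points satisfy $\|x\|^2\le1+o(1)$ and $s=o(1)$ uniformly. Thus $R^*\le3+o(1)$, whereas $R(C_\eta)\ge w/40-o(1)$ if $w\ge2$. The assertion follows from (5). If $w<2$, it follows from $R^*\le4R$. This completes the proof of Theorem 2. □

Finally, consider $n=p+4$ parameters subject to the partial order
$$\theta_0\le\theta_i\le\theta_{p+1}\le\theta_{p+2}\quad(1\le i\le p),\qquad\theta_0\le\theta_{p+3}.$$
Take $\rho$ and $\beta$ as above, with $b=p$ singleton blocks, so that $w=\sqrt{p/(2\pi)}$. Let all means be zero except $\mu_{p+2}=\rho$. Let the error standard deviations be $\eta$ at $0$ and $p+2$, $1/\eta$ at $p+1$, $\beta$ at $p+3$, and one elsewhere.

Standardized deviations from the mean are given by
$$\theta_0=\eta z',\quad\theta_i=x_i,\quad\theta_{p+1}=s/\eta,\quad\theta_{p+2}=\rho+\eta z,\quad\theta_{p+3}=\beta t .$$
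As in Proposition 4, the constraint set converges to $\Omega_0\times\mathbb R$. After the correct relation $\theta_{p+1}\le\theta_{p+3}$ is added, it converges to $C_0\times\mathbb R$. For large $p$, the limiting risks are therefore at most $7/2$ and at least $w/40$, respectively. This completes the proof of Theorem 1. □

## 5. Applications to monotone and convex regression

Suppose now that the weights are equal and the design points equally spaced. For $r=1$ let $\kappa_i(\theta)=\theta_{i+1}-\theta_i$, and for $r=2$ let $\kappa_i(\theta)=\theta_{i+1}-2\theta_i+\theta_{i-1}$. Let $\Omega$ be the cone on which all the $\kappa_i$ are nonnegative.

A *dyadic interval* is a set $Q=(jh,(j+1)h]\cap\mathbb Z$ meeting $[1,n]$, where $j$ is an integer and $h=|Q|<2n$ is a power of two. Write $3Q$ and $5Q$ for the concentric intervals of lengths $3h$ and $5h$. Call $Q$ *smooth* if
$$5Q\subseteq[1,n]\qquad\text{and}\qquad S_Q:=\sum_{i\in3Q}\kappa_i(\mu)\le h^{1/2-r},$$
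and *rough* otherwise. Let $N=N(\mu)$ be the number of rough dyadic intervals.

**Theorem 3.** *For $r\in\{1,2\}$, with equal weights and equal spacing, every $\mu\in\Omega$ satisfies*
$$R(\Omega)\asymp R^*\asymp V\asymp D\asymp N(\mu).$$
*Moreover, $R(C)\lesssim R(\Omega)$ for every closed convex $C$ with $\mu\in C\subseteq\Omega$.*

For example, $N\asymp\log(en)$ when $\mu=0$. When $\mu_i=(i/n)^r$, it is of order $n^{1/3}$ for $r=1$ and $n^{1/5}$ for $r=2$.

Upper bounds adapted to $\mu$ were obtained by Zhang (2002), Chatterjee et al. (2015), Guntuboyina and Sen (2015) and Bellec (2018). The smoothness condition is related to the local bandwidths of Zhang (2002) and Cai and Low (2015). Theorem 3 gives matching bounds at every mean.

**Proposition 5.** *$D\gtrsim N$.*

**Proof.** We construct a family $\mathcal F$ of perturbations of $\mu$.

First let $Q$ be rough with $5Q\subseteq[1,n]$, so that $S_Q>h^{1/2-r}$. For $i\in3Q$, put
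$$\alpha_{Q,i}=\frac{h^{1/2-r}\kappa_i(\mu)}{S_Q},\qquad
g_{i,h}(j)=\begin{cases}1\{i-h<j\le i\},&r=1,\\ \frac12(h-|j-i|)_+,&r=2.\end{cases}$$
Include $f_Q=\sum_{i\in3Q}\alpha_{Q,i}g_{i,h}$ in $\mathcal F$. The only negative $r$th difference of $g_{i,h}$ is $\kappa_i(g_{i,h})=-1$. Hence $\kappa_i(f_Q)\ge-\alpha_{Q,i}$, where $\alpha_{Q,i}=0$ outside $3Q$.

Next, for each power of two $h\le n$, include the vector with $j$th coordinate $h^{-1/2}1\{j>n-h\}$ if $r=1$, or $h^{-3/2}(j-n+h)_+$ if $r=2$. These vectors lie in $\Omega$. At most five dyadic intervals of each length have $5Q\not\subseteq[1,n]$, so $|\mathcal F|\ge N/10$.

We claim that
$$\sum_Q\alpha_{Q,i}\le12\,\kappa_i(\mu).\tag{6}$$
As in the three-lattice theorem (Lerner and Nazarov, 2019), classify the intervals $3Q=((j-1)h,(j+2)h]$ by $(j-1)h$ modulo 3. Within one class, intervals of equal length are disjoint, and the grid of endpoints at each scale contains the grid at the next larger scale. Thus the intervals of one class that contain $i$ are nested.

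Let $Q_0$, of length $h_0$, be the smallest of these that was used above. Every other one satisfies $S_Q\ge S_{Q_0}>h_0^{1/2-r}$, so $\alpha_{Q,i}\le(h_0/h)^{1/2}\kappa_i(\mu)$. Summing over $h$ and the three classes gives (6).

Each $f\in\mathcal F$ of scale $h$ is supported in an interval of length $5h$, and satisfies
$$0\le f\le h^{-1/2},\qquad\sum_jf(j)\ge\tfrac12h^{1/2}.$$
It follows that $\|f\|\gtrsim1$. If $f'$ has scale $h'\le h$, then $\langle f,f'\rangle\le5(h'/h)^{1/2}$. For given $f'$ and $h$, this inner product is nonzero for only boundedly many $f$. Therefore $\|\sum_{f\in\mathcal F}f\|^2\lesssim|\mathcal F|$.

Put
$$v=\gamma\sum_{f\in\mathcal F}1\{\langle\varepsilon,f\rangle>0\}\,f,\qquad 0<\gamma\le\tfrac1{12}.$$
By (6), $\mu+v\in\Omega$. Since $u$ maximizes $\langle\varepsilon,\cdot\rangle-\frac12\|\cdot\|^2$ over $\Omega-\mu$,
$$D\ge E\big[\langle\varepsilon,v\rangle-\tfrac12\|v\|^2\big]\ge(c_1\gamma-c_2\gamma^2)\,|\mathcal F|$$
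for absolute constants $c_1,c_2>0$. Take $\gamma$ small. □

**Proposition 6.** *For every integer $l_0\ge0$,*
$$D\lesssim2^{l_0/2}\sqrt{NV}+2^{-l_0/4}\sqrt{N(N+R)}.\tag{7}$$

**Proof.** Dyadic subintervals of a smooth interval are smooth, and the largest dyadic interval is rough. The maximal smooth intervals and the rough singletons therefore partition $\{1,\dots,n\}$ into at most $2N$ *cells*.

For a smooth cell $Q$ of length $h$, put
$$m_Q=h^{r-1/2}\sum_{i\in Q}\kappa_i(\hat\theta).$$
Choose a sequence $0\le\phi\le1$ that equals one on $Q$, vanishes outside $3Q$, and has $r$th differences $O(h^{-r})$. Since $\kappa_i(\hat\theta)\ge0$, summation by parts gives
$$\sum_{i\in Q}\kappa_i(\hat\theta)\le S_Q+\sum_i\phi_i\kappa_i(u)\lesssim h^{1/2-r}+h^{-r}\sum_{i\in5Q}|u_i| .$$
Let $u_i^*$ be the largest average of $|u|$ over an interval containing $i$. Then $m_Q^2\lesssim1+\sum_{i\in Q}(u_i^*)^2$. The Hardy–Littlewood inequality $\|u^*\|\lesssim\|u\|$ yields
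$$E\sum_Qm_Q^2\lesssim N+R.\tag{8}$$

For a dyadic interval $I$ within a cell, let $P_I$ project onto the vectors that are polynomials of degree less than $r$ on $I$ and vanish elsewhere. If $I$ has halves $I'$ and $I''$, put $W_I=P_{I'}+P_{I''}-P_I$. This is an orthogonal projection of rank at most two.

On $I$, the vector $\hat\theta$ differs from such a polynomial by at most $|I|^{r-1}\sum_{i\in I}\kappa_i(\hat\theta)$ in each coordinate. Summing over the $2^l$ subintervals at depth $l$ in a smooth cell $Q$ gives
$$\sum_I\|W_I\hat\theta\|\le2^{-l(r-1/2)}m_Q\le2^{-l/2}m_Q .\tag{9}$$
Over the same subintervals, the Gaussian maximal inequality gives $E\max_I\|W_I\varepsilon\|^2\lesssim l+1$.

The identity matrix is the sum of the $W_I$ at depths $l\ge l_0$ and a deterministic projection $P$ of rank at most $2^{l_0+2}N$. By (2), (9) and Cauchy–Schwarz,
$$
\begin{aligned}
D&=E\langle P\varepsilon,\hat\theta-\bar\theta\rangle+\sum_IE\langle W_I\varepsilon,W_I\hat\theta\rangle\\
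&\lesssim2^{l_0/2}\sqrt{NV}+\sum_{l\ge l_0}2^{-l/2}\sqrt{(l+1)N}\,\Big(E\sum_Qm_Q^2\Big)^{1/2}.
\end{aligned}
$$
Now apply (8). □

**Proof of Theorem 3.** Take $l_0=0$ in (7) and use $V\le R\le D$. This gives $D\lesssim\sqrt{N(N+D)}$, so $D\lesssim N$. By Proposition 5, $D\asymp N$.

For a sufficiently large absolute $l_0$, the second term of (7), including its constant, is at most $D/2$. It follows that $V\gtrsim N$. Finally, $V\lesssim R^*\le4R$ by Proposition 3, and $R(C)\le\frac43D$ by Proposition 1. □

The convex–concave and bell-shaped cones are contained in products of two or three convex or concave cones. Since $D$ is additive over products, Proposition 1 and Theorem 3 also bound their risks under equal weights and equal spacing. The bound is a constant times the sum of $N(\pm\mu)$ over the pieces, and it remains valid when any further correct convex constraints are imposed.
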